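\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\title{Proximal Causal Inference for Survival Curves under Informative Censoring in Continuous Time:\\ A Sharp Threshold for Root-$n$ Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proxies of an unmeasured variable can correct a counterfactual survival curve for both confounding and informative censoring. If censoring occurs at a fixed number of visits, and both bridge functions lie in balls of reproducing kernel Hilbert spaces with bounded kernels, then survival probabilities can be estimated at the root-$n$ rate however weak the proxies are. We show that this fails in continuous time, and we determine what replaces it. We consider baseline proxies, failure and censoring times with bounded densities given the unmeasured variable, and bridge functions that lie in such balls and are $\alpha$-H\"older in time. For nondegenerate kernels and large enough balls, the minimax rate for the curve in the supremum norm is $n^{-1/(4-4\alpha)}$ when $\alpha<1/2$, $n^{-1/2}\log n$ when $\alpha=1/2$, and $n^{-1/2}$ when $\alpha>1/2$. In particular, the conditions that give $n^{-1/2}$ in discrete time give $n^{-1/4}$ in continuous time. The rates are attained by a convex program that requires neither completeness nor bridge processes of bounded variation. Below the threshold, no finite degree of smoothness of the hazards restores the root-$n$ rate. If regularity in time is replaced by a source condition of order $p$, the estimator attains $n^{-(1+p)/4}$ for $p<1$ and $n^{-1/2}$ for $p>1$, and these rates are optimal already for binary proxies.
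\end{abstract}

\section{Introduction}

An observational comparison of survival curves is subject to two selection processes: one decides who is treated, and the other decides who remains under follow-up. Standard weighting methods assume that measured covariates explain both \citep{robins2000}. An unmeasured variable such as frailty can violate the two assumptions at once, and the resulting dependence between failure and censoring cannot be recovered from the censored times alone \citep{tsiatis1975}.

Proximal causal inference (PCI) adjusts for an unmeasured variable by means of two proxies and two bridge functions, which solve integral equations \citep{miao2018,tchetgen2024,cui2024}. These equations are typically ill-posed. For a point treatment this need not affect the rate at which the causal effect is estimated: it is enough that both bridge functions belong to classes of limited complexity \citep{kallus2021}. \citet{ying2022} brought PCI to marginal counterfactual survival curves by indexing the outcome bridge function by time, under censoring that is independent given the measured variables. Later work has developed regression, flexible learning and simultaneous inference methods for related targets \citep{li2024,brahma2026,gao2026,wang2026}.

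\citet{ying2022} also outlined how proxies could handle informative censoring at discrete visits, and left continuous time open. The closest work on that question is \citet{ying2024}, who obtained identification formulas and doubly robust estimators in continuous time. His theory takes as primitive the existence of bridge processes that have paths of bounded variation and solve Stieltjes differential equations. \citet{wang2025} likewise assume the existence of a bridge process for dependent truncation. The value of a bridge process at each time is the solution of an inverse problem, however, and it may vary far more roughly than the hazards do. To our knowledge, it has not been determined whether regularity in time is a technical convenience or a real requirement, how much of it is needed, or what can be achieved without it.

This paper answers these questions for baseline proxies, allowing the same unmeasured variable to drive treatment, censoring and failure. We assume that the failure and censoring times have bounded densities given that variable, and that both bridge functions exist at each time and are bounded. We first show that this identifies the survival curve, with no continuity in time. We then let the bridge functions lie in balls of reproducing kernel Hilbert spaces and be $\alpha$-H\"older in time, where $\alpha=0$ imposes no regularity. For bounded, nondegenerate kernels and large enough balls, we prove that the minimax rate is
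\begin{equation}\label{eq:rate}
r_n(\alpha)=
\begin{cases}
n^{-1/(4-4\alpha)}, & 0\le\alpha<1/2,\\
n^{-1/2}\log n, & \alpha=1/2,\\
n^{-1/2}, & 1/2<\alpha\le 1.
\end{cases}
\end{equation}
Thus root-$n$ estimation does not need bounded variation, but it does need more than half a derivative on this scale. The exponent $\alpha$ can be derived from a standard source condition. It follows that ill-posedness, which does not affect the rate under discrete censoring, costs a power of $n$ in continuous time.

The reason is that the estimating equation for survival contains the integral of one bridge process against the other. An ordinary inverse probability-of-censoring weight is monotone in time, so such an integral is always stable. A proximal weight can oscillate, and the integral then becomes unstable at the threshold found by \citet{young1936}. Our estimator is of the minimax type used by \citet{kallus2021} and \citet{ghassami2022}. Its analysis adapts Young's argument, in the dyadic form familiar from the sewing lemma \citep{gubinelli2004}, to a Hilbert space valued empirical process. For the lower bound we embed oscillating functions, including a lacunary series of the kind used by Young, in a pair of survival models whose observed laws differ only in the covariance of the two proxies.

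Section \ref{sec:pre} gives the assumptions and the identification result. Section \ref{sec:est} defines the estimator. We treat discrete censoring in Section \ref{sec:discrete}, state the minimax theorems in Section \ref{sec:thms}, and relate them to ill-posedness in Section \ref{sec:source}. Section \ref{sec:dis} is a discussion. The Appendix contains all proofs and an extension to time-varying proxies.

\section{Preliminaries}\label{sec:pre}

Let $A$ be a binary treatment, $T(a)>0$ the potential failure time under treatment $a$, $T=T(A)$ the actual failure time, and $C>0$ the censoring time. We observe $n$ independent copies of $(Y,\Delta,A,Z,W,X)$, where $Y=\min(T,C)$ and $\Delta=\one(T\le C)$. Here $X$ denotes baseline covariates, and $Z$ and $W$ are baseline proxies of an unmeasured variable $U$. All variables take values in standard Borel spaces. We write $\E_n$ for the sample average and scale the period of interest to $[0,1]$. The targets are
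\[
S_a(t)=\P(T(a)>t),\qquad \psi(t)=S_1(t)-S_0(t),\qquad 0\le t\le1 .
\]
Each assumption below is imposed for $a=0$ and $a=1$.

\begin{assump}[Proximal Independence]\label{assump:ind}
$(Z,A,C)\perp (W,T(a))\mid U,X$.
\end{assump}

The proxy $Z$ may therefore affect treatment and censoring, and $W$ may affect failure. Censoring need not be independent of failure given the measured variables.

\begin{assump}[Bounded Latent Densities]\label{assump:dens}
There is $\kappa\ge1$ such that, for $0\le s<t\le1$,
\[
\P(s<T(a)\le t\mid U,X)\le\kappa(t-s),\qquad \P(s<C\le t\mid U,X)\le\kappa(t-s).
\]
\end{assump}

This holds if the hazards given $(U,X)$ are at most $\kappa$.

\begin{assump}[Bridge Functions at Each Time]\label{assump:bridge}
For $0\le t\le\tau\le1$ there are functions $Q_t=Q_t(Z,X)$ and $H^\tau_t=H^\tau_t(W,X)$, bounded in absolute value by $M\ge1$, such that
\begin{align}
\E[Q_t\,\one(A=a,C>t)\mid U,X]&=1,\label{eq:Q}\\
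\E[H^\tau_t\,\one(T(a)>t)\mid U,X]&=\P(T(a)>\tau\mid U,X).\label{eq:H}
\end{align}
\end{assump}

We suppress the dependence of these functions on $a$. At $t=0$ they are the treatment and outcome confounding bridge functions of \citet{ying2022}, in their latent form. At later times they play the same roles within the risk set. Each equation concerns a single time $t$, and no differential equation links different times. We do not assume that the solutions are unique or that either proxy is complete.

\begin{prp}\label{prp:iden}
Suppose that Assumptions \ref{assump:ind}--\ref{assump:bridge} hold and that $Q_t(z,x)$ is jointly measurable in $(t,z,x)$. Then $q=Q$ solves the observed data equation
\begin{equation}\label{eq:volterra}
\E\big[\one(A=a)\{q_t(Z,X)\one(Y>t)+q_Y(Z,X)\Delta\one(Y\le t)\}\mid W,X\big]=1,\qquad 0\le t\le1 .
\end{equation}
Every bounded, jointly measurable solution $q$ of \eqref{eq:volterra} satisfies
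\begin{equation}\label{eq:iden}
S_a(t)=\E[\one(A=a)\,q_t(Z,X)\,\one(Y>t)],\qquad 0\le t\le 1.
\end{equation}
\end{prp}

When $q$ has bounded variation, \eqref{eq:volterra} is an integrated form of the censoring bridge equation of \citet{ying2024}, with the treatment confounding bridge function as initial value. The integrated form makes sense for arbitrary measurable paths. The two sets of assumptions are not nested: he uses one bridge process and completeness, whereas we use both bridge functions. Proposition \ref{prp:iden} shows that identification survives the passage to continuous time. We turn next to estimation.

\section{Proximal Estimation and Minimax Rates}\label{sec:est}

Let $\cQ$ and $\cH$ be separable reproducing kernel Hilbert spaces of functions of $(z,x)$ and $(w,x)$, chosen by the analyst. Their measurable feature maps $\phi$ and $\chi$ satisfy $\|\phi\|\le1$ and $\|\chi\|\le1$. Thus $q(z,x)=\langle q,\phi(z,x)\rangle$ and $|q(z,x)|\le\|q\|$, and similarly in $\cH$. Examples include saturated models for categorical variables and Gaussian or Mat\'ern kernels. For $\alpha\in[0,1]$, call a family $(f_t)$ in a Hilbert space, indexed by a subset of $[0,1]$, \emph{$(\alpha,M)$-regular} if
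\[
\|f_t\|\le M,\qquad \|f_t-f_s\|\le 2M|t-s|^\alpha\quad\text{for all } s\ne t .
\]
For $\alpha=0$ the second condition follows from the first.

\begin{assump}[Regularity of the Bridge Functions]\label{assump:reg}
The family $(Q_t)_{t\le1}$ is $(\alpha,M)$-regular in $\cQ$. For each $\tau$, the family $(H_t^\tau)_{t\le\tau}$ is $(\alpha,M)$-regular in $\cH$.
\end{assump}

Let $\cM(\alpha,M,\kappa)$ be the set of full data laws satisfying Assumptions \ref{assump:ind}--\ref{assump:reg}. The model places no lower bound on the strength of the proxies.

To define the estimator, fix $a$, let $k=2^L$ and $t_j=j/k$, and put
\[
R_j=\one(A=a,\,Y>t_j),\qquad F_j=\one(A=a,\,t_{j-1}<Y\le t_j,\,\Delta=0).
\]
For sequences $q=(q_0,\dots,q_k)$ in $\cQ$ and $h=(h_0,\dots,h_k)$ in $\cH$, and for $0\le J\le k$, define
\begin{equation}\label{eq:psi}
\Psi_J(q,h)=h_0(q_0R_0-1)+\sum_{j=1}^J h_j\{(q_j-q_{j-1})R_j-q_{j-1}F_j\},
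\end{equation}
where $q_j$ is evaluated at $(Z,X)$ and $h_j$ at $(W,X)$. The $j$th term compares the weight gained by subjects who remain at risk with the weight lost through censoring. We regard the sequences as indexed by the times $t_j$, and let $\hat q$ be a measurable solution, to within $1/n$, of
\begin{equation}\label{eq:program}
\min_{q\ (\alpha,M)\text{-regular}}\ \ \max_{0\le J\le k}\ \ \sup_{h\ (\alpha,M)\text{-regular}}\ |\E_n\Psi_J(q,h)| .
\end{equation}
This is a convex program. It is finite-dimensional, because projection on the span of the observed features preserves both the objective and the constraints. The estimator is
\begin{equation}\label{eq:est}
\hat S_a(t)=\E_n[\hat q_J(Z,X)R_J],\quad J=\lfloor kt\rfloor,\qquad\quad \hat\psi=\hat S_1-\hat S_0 .
\end{equation}

\subsection{Discrete Censoring}\label{sec:discrete}

As a benchmark, suppose that censoring can occur only at scheduled visits, as in the appendix of \citet{ying2022}.

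\begin{prp}\label{prp:discrete}
Suppose that Assumptions \ref{assump:ind}, \ref{assump:bridge} and \ref{assump:reg} hold with $\alpha=0$, and that $C$ takes values in $\{t_1,\dots,t_k\}\cup(1,\infty)$ for known times $0=t_0<t_1<\dots<t_k\le1$. The estimator computed on this grid satisfies
\[
\E\max_{J\le k}|\hat\psi(t_J)-\psi(t_J)|\le KM^2k/\sqrt n
\]
for an absolute constant $K$.
\end{prp}

For a fixed number of visits the rate is thus root-$n$, whatever the strength of the proxies. The accuracy of the Kaplan--Meier estimator does not deteriorate as visits become more frequent, and one might expect the factor $k$ to be an artifact. The results below show that the continuous-time problem is in fact harder.

\subsection{Theorems for Continuous Censoring}\label{sec:thms}

For $n\ge2$, define
\[
\Gamma_L(\alpha)=\sum_{\ell=0}^L\big\{2^{\ell(1-2\alpha)}+2^{\ell(1/2-\alpha)}\big\},\qquad
w_n(\alpha)=\min_{L:\,2^L\le2n}\Big\{\frac{\Gamma_L(\alpha)}{\sqrt n}+2^{-L}\Big\},
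\]
and compute \eqref{eq:est} with a minimizing $L$. Taking $2^L$ of order $n^{1/(4-4\alpha)}$ if $\alpha<1/2$, and of order $\sqrt n$ otherwise, shows that $w_n(\alpha)$ is at most a constant multiple of the rate $r_n(\alpha)$ in \eqref{eq:rate}.

\begin{thm}\label{thm:upper}
Let $M,\kappa\ge1$ and $n\ge2$.
\begin{enumerate}
\item For each $\alpha\in[0,1]$ there is $K=K(\alpha,M,\kappa)$ such that, under every law in $\cM(\alpha,M,\kappa)$,
\[
\E\sup_{0\le t\le1}|\hat\psi(t)-\psi(t)|\le K r_n(\alpha).
\]
\item For each $\delta\in(0,1)$ there is an estimator $\tilde\psi$, depending on $(M,\kappa,\delta)$ but not on $\alpha$, with the following property. For each $\alpha\in[0,1]$ there is $K=K(\alpha,M,\kappa,\delta)$ such that, under every law in $\cM(\alpha,M,\kappa)$,
\[
\P\Big(\sup_{0\le t\le1}|\tilde\psi(t)-\psi(t)|>Kr_n(\alpha)\Big)\le\delta .
\]
\end{enumerate}
\end{thm}

The constants do not depend on the dimensions of $U$, $X$ or the proxies. For the converse, call the kernels \emph{nondegenerate} if, for some $x$, each of $\phi(\cdot,x)$ and $\chi(\cdot,x)$ takes two linearly independent values.

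\begin{thm}\label{thm:lower}
Suppose that the kernels are nondegenerate. There is $M_0$, depending only on the kernels, such that for all $M\ge M_0$, $\kappa\ge1$ and $\alpha\in[0,1]$, there is $c>0$ with
\begin{equation}\label{eq:lower}
\inf_{\check\psi}\ \sup_{\cM(\alpha,M,\kappa)}\ \P\big(|\check\psi-\psi(1)|\ge c\,r_n(\alpha)\big)\ge\frac13
\end{equation}
for all large $n$. The infimum is over all estimators.
\end{thm}

Under the conditions of Theorem \ref{thm:lower}, the minimax rate is therefore exactly $r_n(\alpha)$, including the logarithm at $\alpha=1/2$. It is root-$n$ if and only if $\alpha>1/2$. For $\alpha\le1/2$, the laws in the proof have randomized treatment and binary $U$, $Z$ and $W$. Neither proxy affects failure or censoring, and both are complete for $U$ in every risk set. The loss is thus due to informative censoring alone.

These laws have rough hazards, and their proxies weaken as $n$ grows. The next theorem shows that the failure of the root-$n$ rate persists for smooth hazards, and that it also occurs near a single fixed law.

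\begin{thm}\label{thm:robust}
Let $\alpha<1/2$ and $\kappa\ge1$.
\begin{enumerate}
\item Suppose that the kernels are nondegenerate and $M\ge M_0$. For each integer $\beta\ge1$ there is $K_\beta$ with the following property. Restrict $\cM(\alpha,M,\kappa)$ to laws whose failure and censoring hazards given $(U,X,A)$ have $\beta$ derivatives on $[0,1]$, all bounded by $K_\beta$. Then \eqref{eq:lower} holds with $r_n(\alpha)$ replaced by $n^{-(1+2\beta)/(4+4\beta-4\alpha)}$, which is slower than $n^{-1/2}$.
\item Suppose that $\alpha>0$. There are kernels, a constant $M$, and laws $P_*,P^{(1)},P^{(2)},\dots$ in $\cM(\alpha,M,\kappa)$, with binary $U,Z,W$ and countable $X$, with the following property. The total variation distance between the laws of $n$ observations under $P_*$ and under $P^{(n)}$ tends to zero, while for some $c>0$ and all large $n$,
\[
|\psi_{P^{(n)}}(1)-\psi_{P_*}(1)|\ge c\,r_n(\alpha)/(\log n)^2 .
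\]
\end{enumerate}
\end{thm}

\subsection{Ill-Posedness}\label{sec:source}

Assumption \ref{assump:reg} can be derived from the link and source conditions commonly used for inverse problems \citep{chen2011,bennett2023}. Write $\|\cdot\|_2$ for the $L^2$ norm under the law of $(U,X)$.

\begin{assump}[Source Condition of Order $p$]\label{assump:source}
There are bounded, self-adjoint, positive semidefinite operators $B_Q$ on $\cQ$ and $B_H$ on $\cH$, which may depend on the law, such that for all $t\in[0,1]$, $q\in\cQ$ and $h\in\cH$,
\[
\|B_Qq\|\le\big\|\E[q\,\one(A=a,C>t)\mid U,X]\big\|_2,\qquad
\|B_Hh\|\le\big\|\E[h\,\one(T(a)>t)\mid U,X]\big\|_2 .
\]
Moreover, every $Q_t$ lies in the image under $B_Q^p$ of the ball of radius $M$, and every $H_t^\tau$ lies in the image under $B_H^p$ of the ball of radius $M$.
\end{assump}

The operators bound the strength of the proxies from below, and may have arbitrarily small eigenvalues. The order $p\ge0$ measures the smoothness of the bridge functions relative to the degree of ill-posedness. The assumption does not compare bridge functions at different times.

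\begin{cor}\label{cor:source}
Under Assumptions \ref{assump:ind}--\ref{assump:bridge} and \ref{assump:source}, the law belongs to $\cM(\alpha,\kappa M,\kappa)$ with $\alpha=p/(1+p)$. Hence \eqref{eq:est}, computed with these constants, attains the rate
\[
n^{-(1+p)/4}\ \text{ if } p<1,\qquad n^{-1/2}\log n\ \text{ if } p=1,\qquad n^{-1/2}\ \text{ if } p>1 .
\]
Suppose further that $Z,W\in\{-1,1\}$, $\phi=(1,Z)/\sqrt2$, $\chi=(1,W)/\sqrt2$, $p\ne1$, and $M$ is large enough, depending on $p$. Then this rate is minimax over the laws satisfying these assumptions.
\end{cor}

In Proposition \ref{prp:discrete}, by contrast, $p=0$ suffices for the root-$n$ rate.

\section{Discussion}\label{sec:dis}

Under bounded latent densities, the bridge conditions for discrete censoring continue to identify counterfactual survival curves in continuous time. They do not continue to give the root-$n$ rate. In the kernel models studied here that rate requires a H\"older exponent above $1/2$, and the attainable rate falls to $n^{-1/4}$ when nothing is assumed about time. An assumption on the paths of a bridge process therefore has statistical content. By Theorem \ref{thm:robust} it cannot be replaced by finite smoothness of the hazards, and by Corollary \ref{cor:source} it can be replaced by a sufficiently strong source condition.

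Several questions remain open. We have obtained rates but no limit distribution, and our estimators require a bound $M$. We have used a common exponent for the two bridge functions. Young's theorem suggests that only the sum of two different exponents should matter, but our upper bound does not establish this. We do not know whether the lower bound for smooth hazards is attained, or whether the logarithm in Corollary \ref{cor:source} is needed at $p=1$. Finally, Appendix \ref{app:tv} extends the rates for $\alpha\ge1/2$ to time-varying proxies under a pathwise independence assumption. For $\alpha<1/2$, our upper and lower bounds in that setting do not match.

\begin{thebibliography}{99}

\bibitem[Bennett et al.(2023)]{bennett2023}
Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

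\bibitem[Brahma et al.(2026)]{brahma2026}
Brahma, D., Meng, R., Carin, L. and Henao, R. (2026). Flexible doubly robust proximal causal inference for censored outcomes. arXiv:2610.20893.

\bibitem[Chen and Reiss(2011)]{chen2011}
Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27, 497--521.

\bibitem[Cui et al.(2024)]{cui2024}
Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. J. (2024). Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association} 119, 1348--1359.

\bibitem[Diestel and Uhl(1977)]{diestel1977}
Diestel, J. and Uhl, J. J. (1977). \emph{Vector Measures}. American Mathematical Society.

\bibitem[Gao et al.(2026)]{gao2026}
Gao, Z., Hong, K., Ma, L., Wu, Q., Izzo, Z. and Liu, R. (2026). Causal survival forests with negative controls. arXiv:2608.19749.

\bibitem[Ghassami et al.(2022)]{ghassami2022}
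Ghassami, A., Ying, A., Shpitser, I. and Tchetgen Tchetgen, E. J. (2022). Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference. \emph{Proceedings of AISTATS}.

\bibitem[Gubinelli(2004)]{gubinelli2004}
Gubinelli, M. (2004). Controlling rough paths. \emph{Journal of Functional Analysis} 216, 86--140.

\bibitem[Kallus et al.(2021)]{kallus2021}
Kallus, N., Mao, X. and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

\bibitem[Lepskii(1991)]{lepskii1991}
Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.

\bibitem[Li et al.(2024)]{li2024}
Li, K., Linderman, G. C., Shi, X. and Tchetgen Tchetgen, E. J. (2024). Regression-based proximal causal inference for right-censored time-to-event data. arXiv:2409.08924.

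\bibitem[Miao et al.(2018)]{miao2018}
Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.

\bibitem[Robins and Finkelstein(2000)]{robins2000}
Robins, J. M. and Finkelstein, D. M. (2000). Correcting for noncompliance and dependent censoring in an AIDS clinical trial with inverse probability of censoring weighted (IPCW) log-rank tests. \emph{Biometrics} 56, 779--788.

\bibitem[Tchetgen Tchetgen et al.(2024)]{tchetgen2024}
Tchetgen Tchetgen, E. J., Ying, A., Cui, Y., Shi, X. and Miao, W. (2024). An introduction to proximal causal inference. \emph{Statistical Science} 39, 375--390.

\bibitem[Tsiatis(1975)]{tsiatis1975}
Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences} 72, 20--22.

\bibitem[Tsybakov(2009)]{tsybakov2009}
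Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Wang et al.(2025)]{wang2025}
Wang, Y., Ying, A. and Xu, R. (2025). Proximal survival analysis for dependent left truncation. arXiv:2512.21283.

\bibitem[Wang et al.(2026)]{wang2026}
Wang, P., Huang, Q., Huang, J. and Zhou, Y. (2026). Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257.

\bibitem[Ying(2024)]{ying2024}
Ying, A. (2024). Proximal survival analysis to handle dependent right censoring. \emph{Journal of the Royal Statistical Society, Series B} 86, 1414--1434.

\bibitem[Ying et al.(2022)]{ying2022}
Ying, A., Cui, Y. and Tchetgen Tchetgen, E. J. (2022). Proximal causal inference for marginal counterfactual survival curves. arXiv:2204.13144.

\bibitem[Young(1936)]{young1936}
Young, L. C. (1936). An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Mathematica} 67, 251--282.

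\end{thebibliography}

\newpage
\appendix
\section{Proofs}

In Sections \ref{app:iden} and \ref{app:upper} we fix $a$ and write $T$ for $T(a)$. The observed times enter only on the event $A=a$.

\subsection{Identification}\label{app:iden}

\begin{proof}[Proof of Proposition \ref{prp:iden}]
For bounded, jointly measurable $q$, let
\[
D_t=\E[q_t\one(A=a,C>t)\mid U,X]-1 .
\]
We compute this with a regular conditional distribution, so that $D_t$ is a bounded measurable function of $(t,U,X)$. By Assumptions \ref{assump:ind} and \ref{assump:dens}, $\P(T=C\le1)=0$. The variable inside the expectation in \eqref{eq:volterra} is therefore almost surely equal to $q_{T\wedge t}\one(A=a,C>T\wedge t)$. By Assumption \ref{assump:ind}, equation \eqref{eq:volterra} is equivalent to
\begin{equation}\label{eq:D}
\E[f(W,X)D_{T\wedge t}]=0\quad\text{for all bounded $f$ and all } t\in[0,1].
\end{equation}
If $q=Q$, then $D_t=0$ almost surely for each $t$. Since $T$ has a conditional density on $[0,1]$, Fubini's theorem gives $D_{T\wedge t}=0$ almost surely. So $Q$ solves \eqref{eq:volterra}.

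Now let $q$ be any bounded solution. Fix $\tau$ and put $\theta(t)=\E[\P(T>\tau\mid U,X)D_t]$. For $s<t\le\tau$, apply \eqref{eq:D} at $s$ and at $t$ with $f=H_s^\tau$, and subtract:
\[
0=\E[H^\tau_s\one(T>s)(D_t-D_s)]+\E[H_s^\tau\one(s<T\le t)(D_T-D_t)] .
\]
By \eqref{eq:H} the first term is $\theta(t)-\theta(s)$. Assumption \ref{assump:dens} then gives
\[
|\theta(t)-\theta(s)|\le M\kappa\int_s^t\E|D_u-D_t|\,du .
\]
In particular $\theta$ is Lipschitz. The map $u\mapsto D_u$ is Bochner integrable in $L^1$, so almost every $t$ is a Lebesgue point of it \citep[Chapter II]{diestel1977}. At such a point the right side is $o(t-s)$ as $s\uparrow t$. Hence $\theta'=0$ almost everywhere, and $\theta(\tau)=\theta(0)$. Finally, $\theta(0)=\E[H_0^\tau D_0]=0$ by \eqref{eq:H} and \eqref{eq:D}, whereas
\[
\theta(\tau)=\E[q_\tau\one(A=a,Y>\tau)]-S_a(\tau)
\]
by Assumption \ref{assump:ind}.
\end{proof}

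\subsection{Upper Bounds}\label{app:upper}

Write $Q$ for the sequence $(Q_{t_j})_{j\le k}$ and $H^{(J)}$ for the sequence $(H^{t_J}_{t_j\wedge t_J})_{j\le k}$. Both are $(\alpha,M)$-regular.

\begin{lem}\label{lem:bias}
Under Assumptions \ref{assump:ind}--\ref{assump:bridge}, for all $J$ and all sequences $q,h$ of functions bounded by $M$,
\[
|\E\Psi_J(Q,h)|\le\frac{M^2\kappa^2}{k},\qquad
\big|\E\Psi_J(q,H^{(J)})-\{\E[q_JR_J]-S_a(t_J)\}\big|\le\frac{M^2\kappa^2}{k}.
\]
\end{lem}

\begin{proof}
Let $f_j=h_j\one(T>t_j)$ and $g_j=q_j\one(A=a,C>t_j)$. Splitting $F_j$ according to whether $T>t_j$ gives the identity
\begin{equation}\label{eq:split}
\Psi_J(q,h)=f_0(g_0-1)+\sum_{j=1}^Jf_j(g_j-g_{j-1})-\sum_{j=1}^Jh_jq_{j-1}\one(A=a,\,t_{j-1}<C<T\le t_j).
\end{equation}
Each event in the last sum has probability at most $\kappa^2/k^2$, because $T$ and $C$ are independent given $(U,X)$. The mean of that sum is thus at most $M^2\kappa^2/k$ in absolute value.

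In the remaining terms, the $f_j$ are independent of the $g_j$ given $(U,X)$. If $q=Q$, then $\E[g_j\mid U,X]=1$ for all $j$, so these terms have mean zero. If $h=H^{(J)}$, then $\E[f_j\mid U,X]=\P(T>t_J\mid U,X)$ for all $j\le J$. Their mean then telescopes to
\[
\E[\P(T>t_J\mid U,X)(g_J-1)]=\E[q_JR_J]-S_a(t_J).\qedhere
\]
\end{proof}

Let $\eta_{\alpha,L}$ be the supremum of $|(\E_n-\E)\Psi_J(q,h)|$ and $|(\E_n-\E)[q_JR_J]|$ over all $J$ and all $(\alpha,M)$-regular sequences $q$ and $h$.

\begin{lem}\label{lem:noise}
Under Assumption \ref{assump:dens} there is a random variable $\zeta_n$, with $\E\zeta_n$ bounded by a constant depending only on $\kappa$, such that
\[
\eta_{\alpha,L}\le M^2\zeta_n\Gamma_L(\alpha)/\sqrt n
\]
simultaneously for all $\alpha\in[0,1]$ and all $L$ with $2^L\le2n$.
\end{lem}

\begin{proof}
In this proof $K$ denotes a constant depending only on $\kappa$, and $\ell$ ranges over the nonnegative integers with $2^\ell\le2n$.

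\emph{Step 1: empirical processes.} Let $V=\phi(Z,X)\otimes\chi(W,X)$ in the Hilbert tensor product, so that $\|V\|\le1$. Put
\[
\mathbb R_t=(\E_n-\E)[\one(A=a,Y>t)V],\qquad
\mathbb F_{s,t}=(\E_n-\E)[\one(A=a,s<Y\le t,\Delta=0)V].
\]
Let $\cD_\ell$ be the set of dyadic subintervals of $(0,1]$ of length $2^{-\ell}$. For $I=(s,t]\in\cD_\ell$, let
\[
N_I=\|\mathbb R_s-\mathbb R_t\|+\|\mathbb F_{s,t}\| .
\]
Each of the two terms is the norm of a centered average of vectors that have norm at most one and vanish outside an event of probability at most $\pi_\ell=2\kappa2^{-\ell}$. Hence $\E N_I\le2(\pi_\ell/n)^{1/2}$.

For independent, identically distributed, centered vectors $G_i$ in a Hilbert space, expanding the square of $\|\sum_iG_i\|^2$ gives
\[
\E\Big\|\sum_{i=1}^nG_i\Big\|^4\le n\E\|G_1\|^4+3n^2(\E\|G_1\|^2)^2 .
\]
In our case $\|G_1\|\le2$ and $\E\|G_1\|^2\le\pi_\ell$. It follows that
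\[
\E\max_{I\in\cD_\ell}N_I\le2\Big\{2^\ell\Big(\frac{4\pi_\ell}{n^3}+\frac{3\pi_\ell^2}{n^2}\Big)\Big\}^{1/4}\le\frac{K}{\sqrt n}\big(n^{-1/4}+2^{-\ell/4}\big).
\]
Thus $N^*=\sum_\ell\max_{I\in\cD_\ell}N_I$ has mean at most $K/\sqrt n$. Every interval $(0,t_J]$ is a disjoint union of dyadic intervals, with at most one of each length. Therefore
\[
\max_J\|\mathbb R_{t_J}\|\le R^*:=\|\mathbb R_0\|+N^*,\qquad \E R^*\le K/\sqrt n .
\]
Let $R^*_\phi$ be the same quantity with $\phi$ in place of $V$. It also has mean at most $K/\sqrt n$, and $|(\E_n-\E)[q_JR_J]|\le MR_\phi^*$.

Next let $\bar N_\ell=2^{-\ell/2}\sum_{I\in\cD_\ell}N_I$, so that $\E\bar N_\ell\le K/\sqrt n$. Changing one observation changes $\sum_{I\in\cD_\ell}N_I$ by at most $4/n$. By the Efron--Stein inequality, $\operatorname{Var}(\bar N_\ell)\le8\cdot2^{-\ell}/n$. Hence $\bar N=\max_\ell\bar N_\ell$ satisfies
\[
\E\bar N\le\max_\ell\E\bar N_\ell+\Big\{\sum_\ell\operatorname{Var}(\bar N_\ell)\Big\}^{1/2}\le K/\sqrt n .
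\]

\emph{Step 2: dyadic decomposition.} Index $q$ and $h$ by the grid times. For grid times $s<t$, define
\[
\Xi(s,t)=\langle(q_t-q_s)\otimes h_t,\mathbb R_t\rangle-\langle q_s\otimes h_t,\mathbb F_{s,t}\rangle .
\]
Applying $\E_n-\E$ to the sum in \eqref{eq:psi} gives $\sum_{j=1}^J\Xi(t_{j-1},t_j)$. If $I=(s,t]\in\cD_\ell$, then
\begin{equation}\label{eq:germ}
|\Xi(s,t)|\le2M^22^{-\ell\alpha}R^*+M^2N_I .
\end{equation}
For $s<u<t$, direct expansion gives
\begin{align*}
\Xi(s,u)+\Xi(u,t)-\Xi(s,t)
={}&\langle(q_u-q_s)\otimes(h_u-h_t),\mathbb R_u\rangle\\
&+\langle(q_u-q_s)\otimes h_t,\ \mathbb R_u-\mathbb R_t-\mathbb F_{u,t}\rangle\\
&+\langle q_s\otimes(h_t-h_u),\mathbb F_{s,u}\rangle .
\end{align*}
If $(s,u]$ and $(u,t]$ belong to $\cD_\ell$, the absolute value of this expression is at most
\begin{equation}\label{eq:defect}
4M^22^{-2\ell\alpha}R^*+2M^22^{-\ell\alpha}\big(N_{(s,u]}+N_{(u,t]}\big).
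\end{equation}

Write $(0,t_J]$ as a union of dyadic intervals with at most one of each length, and bisect each of them repeatedly down to length $2^{-L}$. The initial intervals contribute at most \eqref{eq:germ} each, and the bisections contribute at most \eqref{eq:defect} each. No interval is bisected more than once. Hence, for all $J$, $q$ and $h$,
\[
\Big|\sum_{j=1}^J\Xi(t_{j-1},t_j)\Big|
\le M^2\Big\{N^*+2R^*\sum_{\ell=0}^L2^{-\ell\alpha}+2R^*\sum_{\ell=1}^L2^{\ell(1-2\alpha)}+2\bar N\sum_{\ell=1}^L2^{\ell(1/2-\alpha)}\Big\}.
\]
The first term of \eqref{eq:psi} contributes at most $M^2R^*+M\|(\E_n-\E)\chi\|$. Since $N^*\le R^*$ and $\Gamma_L(\alpha)\ge1$, the lemma holds with
\[
\zeta_n=\sqrt n\,\big\{6R^*+2\bar N+R^*_\phi+\|(\E_n-\E)\chi\|\big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\eta=\eta_{\alpha,L}$ and $\epsilon=M^2\kappa^2/k$. By Lemma \ref{lem:bias}, the objective in \eqref{eq:program} is at most $\eta+\epsilon$ at $q=Q$. It is therefore at most $\eta+\epsilon+1/n$ at $\hat q$. Taking $h=H^{(J)}$, and holding $\hat q$ fixed in the expectation, we obtain
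\[
|\E\Psi_J(\hat q,H^{(J)})|\le2\eta+\epsilon+1/n .
\]
The second inequality of Lemma \ref{lem:bias} now gives
\begin{equation}\label{eq:basic}
\max_J|\hat S_a(t_J)-S_a(t_J)|\le3\eta+2\epsilon+1/n .
\end{equation}
The function $S_a$ changes by at most $\kappa/k$ between grid times, and $1/n\le2/k$. Add the bounds for the two arms, and let $\zeta_n$ now denote the sum of the two variables from Lemma \ref{lem:noise}. Then
\begin{equation}\label{eq:pathwise}
\sup_t|\hat\psi(t)-\psi(t)|\le K(1+\zeta_n)\,w_n(\alpha),
\end{equation}
where $K$ depends only on $(M,\kappa)$. Taking expectations proves the first part.

For the second part we use the method of \citet{lepskii1991}. Let $\mathcal A$ be the set of multiples of $1/\lceil\log n\rceil$ in $[0,1]$, and let $\hat\psi_\gamma$ be the estimator computed with exponent $\gamma\in\mathcal A$. The models decrease with the exponent, and $\zeta_n$ does not depend on the exponent. By \eqref{eq:pathwise} and Markov's inequality, there is $K'=K'(M,\kappa,\delta)$ such that, under any law in $\cM(\alpha,M,\kappa)$, with probability at least $1-\delta$,
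\[
\|\hat\psi_\gamma-\psi\|_\infty\le K'w_n(\gamma)\quad\text{for all }\gamma\in\mathcal A\text{ with }\gamma\le\alpha .
\]
Let $\hat\gamma$ be the largest $\gamma\in\mathcal A$ such that $\|\hat\psi_\gamma-\hat\psi_{\gamma'}\|_\infty\le2K'w_n(\gamma')$ for all $\gamma'\le\gamma$ in $\mathcal A$. Set $\tilde\psi=\hat\psi_{\hat\gamma}$.

Let $\gamma_0$ be the largest element of $\mathcal A$ not exceeding $\alpha$. Since $w_n$ is nonincreasing, on the event above $\hat\gamma\ge\gamma_0$, and hence $\|\tilde\psi-\psi\|_\infty\le3K'w_n(\gamma_0)$. Finally,
\[
\Gamma_L(\gamma_0)\le(2n)^{2/\log n}\,\Gamma_L(\alpha)\le e^4\,\Gamma_L(\alpha),
\]
so $w_n(\gamma_0)\le e^4w_n(\alpha)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:discrete}]
The events in the last sum of \eqref{eq:split} are now empty, so \eqref{eq:basic} holds with $\epsilon=0$. The vectors $\mathbb R_{t_j}$, $\mathbb F_{t_{j-1},t_j}$, $(\E_n-\E)[R_j\phi]$ and $(\E_n-\E)\chi$ each have expected norm at most $n^{-1/2}$. Bounding the terms one at a time shows that $\E\eta\le KM^2k/\sqrt n$.
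\end{proof}

\subsection{Lower Bounds}

We use Le Cam's two-point bound \citep[Chapter 2]{tsybakov2009}. If two laws of the sample are within total variation distance $1/4$ and their parameters differ by at least $2r$, then every estimator errs by at least $r$ with probability at least $3/8$ under one of them.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By nondegeneracy we may hold $X$ constant and restrict each proxy to two points, labelled $\pm1$, at which its features are linearly independent. A function $f_1+f_2z$ on these points is then the restriction of an element of $\cQ$ that depends linearly on $(f_1,f_2)$, and the same holds for $\cH$. To verify Assumption \ref{assump:reg} it is enough to show that the two coefficients of each bridge function are bounded and $\alpha$-H\"older, with absolute constants.

In every law below, $A$ is a fair coin independent of $(U,Z,W,T(1))$. We set $T(0)=2$, and $C=2$ when $A=0$. The bridge functions for $a=0$ are then $Q_t=2$ and $H_t^\tau=1$, and $\psi(1)=S_1(1)-1$. Any failure or censoring time that exceeds one is set equal to two.

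First suppose that $\alpha\le1/2$. The constants implied by $O(\cdot)$ in Steps 1--4 are absolute.

\emph{Step 1: construction.} For an integer $m\ge1$, let $\mathcal I=\{m\}$ if $\alpha<1/2$, and $\mathcal I=\{1,\dots,m\}$ if $\alpha=1/2$. Put
\[
\xi_1(t)=\sum_{j\in\mathcal I}2^{-j\alpha}\sin(2\pi2^jt),\qquad
\xi_0(t)=\sum_{j\in\mathcal I}2^{-j\alpha}\{\cos(2\pi2^jt)-1\},
\]
and let $\mu=\sum_{j\in\mathcal I}2^{-j\alpha}\le3$. For $d=0,1$, the function $\xi_d$ vanishes at $0$ and $1$, and satisfies $|\xi_d|\le2\mu$ and $|\xi_d'|=O(2^{m(1-\alpha)})$. It also satisfies
\[
|\xi_d(t)-\xi_d(s)|\le\sum_{j\in\mathcal I}2^{-j\alpha}\min(2,\,2\pi2^j|t-s|)=O(|t-s|^\alpha).
\]
By orthogonality of the trigonometric system,
\begin{equation}\label{eq:area}
\int_0^1\xi_1\xi_1'\,dt=0,\qquad\int_0^1\xi_0\xi_1'\,dt=\pi\gamma_m,\qquad\text{where }\gamma_m=\sum_{j\in\mathcal I}2^{j(1-2\alpha)} .
\end{equation}

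Let
\[
\sigma=c_02^{-m(1-\alpha)},\qquad\rho(t)=1-t/2,\qquad\omega_d=\sigma\rho\,\xi_d,\qquad\omega=\omega_0+\omega_1 .
\]
Here $c_0\le1/8$ is an absolute constant, small enough that $|\omega_d|\le1/32$ and $|\omega_d'|\le1/8$.

We define laws $P_b$ for $b=1,2$. Let $U$ be uniform on $\{-1,1\}$. Given $(U,A)$, the variables $Z$, $W$, $T(1)$ and $C$ are independent, with
\[
\E[Z\mid U]=\E[W\mid U]=b\sigma U .
\]
On $[0,1]$, the hazard of $T(1)$ is $\lambda_1$, and the hazard of $C$ when $A=1$ is $\lambda_0$, where
\begin{equation}\label{eq:haz}
\lambda_d(t\mid U)=\frac{1/4+U\omega_d'(t)/b}{\rho(t)-U\omega(t)/b}\in[1/9,\,1].
\end{equation}
Assumptions \ref{assump:ind} and \ref{assump:dens} hold with $\kappa=1$.

\emph{Step 2: the observed laws.} The sum $\lambda_0+\lambda_1$ is the derivative of $-\log(\rho-U\omega/b)$. Hence $\P(Y>t\mid U,A=1)=\rho(t)-U\omega(t)/b$, which equals $1/2$ at $t=1$. The conditional density of $(Y,\Delta)$ at $(t,d)$, for $t\le1$, is $1/4+U\omega_d'(t)/b$.

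Multiply by $(1+b\sigma zU)(1+b\sigma wU)/4$ and average over $U$. With respect to the observed law at $\sigma=0$, the observed law under $P_b$ has density
\[
p_b=1+b^2\sigma^2ZW+4\sigma(Z+W)\,\omega_\Delta'(Y)\,\one(A=1,Y\le1).
\]
The last term does not depend on $b$, and $p_b\ge3/4$. The observed laws therefore satisfy
\begin{equation}\label{eq:chi}
\chi^2(P_2,P_1)\le\tfrac43(3\sigma^2)^2=12\sigma^4 .
\end{equation}

\emph{Step 3: the survival probabilities.} Write the cumulative hazards as
\[
\int_0^t\lambda_d(s\mid U)\,ds=u_d(t)+Uv_d(t).
\]
From \eqref{eq:haz},
\[
u_d'=\frac{\rho/4+\omega\omega_d'/b^2}{\rho^2-\omega^2/b^2},\qquad
v_d'=\frac1b\cdot\frac{\rho\,\omega_d'+\omega/4}{\rho^2-\omega^2/b^2}.
\]
We have $\omega/\rho=\sigma(\xi_0+\xi_1)=O(\sigma\mu)$ and $\omega_d'/\rho=\sigma\xi_d'+O(\sigma\mu)$. Also $(\rho^2-\omega^2/b^2)^{-1}=\rho^{-2}+O(\sigma^2\mu^2)$. Consequently
\begin{equation}\label{eq:uv}
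u_d'=\frac1{4\rho}+\frac{\sigma^2}{b^2}(\xi_0+\xi_1)\xi_d'+O(\sigma^2\mu^2),\qquad
v_d'=\frac\sigma b\,\xi_d'+O(\sigma\mu).
\end{equation}
Now $S_1(1)=e^{-u_1(1)}\cosh v_1(1)$, and $v_1(1)=O(\sigma\mu)$. Integrating \eqref{eq:uv} and using \eqref{eq:area} gives
\[
\log S_1(1)=-\frac{\log2}{2}-\frac{\pi\sigma^2\gamma_m}{b^2}+O(\sigma^2).
\]
Since $\gamma_m\to\infty$ and $S_1(1)\ge e^{-1}$, there is $c>0$ such that, for all large $m$,
\begin{equation}\label{eq:gap}
|\psi_{P_2}(1)-\psi_{P_1}(1)|\ge c\,\sigma^2\gamma_m .
\end{equation}

\emph{Step 4: the bridge functions.} For $a=1$, take
\begin{align}
Q_t&=2e^{u_0(t)}\Big\{\cosh v_0(t)+Z\,\frac{\sinh v_0(t)}{b\sigma}\Big\},\label{eq:Qex}\\
H_t^\tau&=e^{u_1(t)-u_1(\tau)}\Big\{\cosh\big(v_1(t)-v_1(\tau)\big)+W\,\frac{\sinh\big(v_1(t)-v_1(\tau)\big)}{b\sigma}\Big\}.\label{eq:Hex}
\end{align}
Their conditional means given $U$ are $1/\P(A=1,C>t\mid U)$ and $\P(T(1)>\tau\mid U)/\P(T(1)>t\mid U)$. By the conditional independence in Step 1, equations \eqref{eq:Q} and \eqref{eq:H} hold.

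The functions $u_d$ and $v_d$ vanish at zero and are $1$-Lipschitz. By \eqref{eq:uv}, $v_d/\sigma$ is the sum of $\xi_d/b$ and a function that vanishes at zero and has derivative $O(\mu)$. Thus $v_d/\sigma$ is $O(\mu)$ and is $\alpha$-H\"older with an absolute constant. All coefficients in \eqref{eq:Qex} and \eqref{eq:Hex} are therefore bounded and $\alpha$-H\"older in $t$, with absolute constants. The coefficients of $Z$ and $W$ are moreover $O(\mu)$. So $P_1,P_2\in\cM(\alpha,M_0,1)$, with $M_0$ depending only on the kernels.

\emph{Step 5: choice of $m$.} Let $m$ be the smallest positive integer for which $\sigma^4\le1/(100n)$. By \eqref{eq:chi}, the Kullback--Leibler divergence between the two laws of the sample is at most $0.12$. By Pinsker's inequality their total variation distance is less than $1/4$. For large $n$, $\sigma^2$ is of order $n^{-1/2}$ and $2^m$ is of order $n^{1/(4-4\alpha)}$. We have $\gamma_m=2^{m(1-2\alpha)}$ if $\alpha<1/2$, and $\gamma_m=m$ if $\alpha=1/2$. In both cases $\sigma^2\gamma_m$ is of order $r_n(\alpha)$, and \eqref{eq:lower} follows from \eqref{eq:gap}.

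Now suppose that $\alpha>1/2$. Let $U$ be constant, let $Z$ and $W$ be independent signs, and let $C=2$. Let $T(1)$ be independent of the proxies, with constant hazard $\lambda=1/2$ or $\lambda=1/2+n^{-1/2}/10$. The bridge functions $Q_t=2$ and $H_t^\tau=e^{-\lambda(\tau-t)}$ are bounded and Lipschitz. The Kullback--Leibler divergence between the laws of the sample is at most $0.02$, and the two values of $\psi(1)$ differ by order $n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
For the first part, repeat the construction with $\sigma=c_02^{-m(1+\beta-\alpha)}$. Steps 1--4 remain valid because $\sigma$ has only decreased. The derivatives of $\omega_d$ up to order $\beta+1$ are now bounded by a constant depending only on $\beta$. So are the derivatives of the hazards \eqref{eq:haz} up to order $\beta$. In Step 5, $2^m$ becomes of order $n^{1/(4+4\beta-4\alpha)}$. The separation $\sigma^22^{m(1-2\alpha)}$ is then of order $n^{-(1+2\beta)/(4+4\beta-4\alpha)}$.

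For the second part, return to $\sigma=c_02^{-m(1-\alpha)}$. Let $\P(X=m)=6/(\pi m)^2$ for $m\ge1$. Under $P_*$, the conditional law given $X=m$ is the law $P_1$ of Step 1 with index $m$. Let $m_n$ be the index chosen in Step 5, and obtain $P^{(n)}$ by using $P_2$ instead of $P_1$ in the stratum $X=m_n$.

By \eqref{eq:chi}, the Kullback--Leibler divergence between the laws of the sample is at most $0.12\,\P(X=m_n)$, which tends to zero. By \eqref{eq:gap}, the two values of $\psi(1)$ differ by at least a constant multiple of $\P(X=m_n)\,r_n(\alpha)$. This is the stated bound, since $m_n$ is of order $\log n$.

It remains to check Assumption \ref{assump:reg}. For orthonormal vectors $e_0,e_1,e_1',e_2,e_2',\dots$, let both feature maps be
\[
(z,m)\mapsto(e_0+e_m+ze_m')/\sqrt3 .
\]
In stratum $m$, write \eqref{eq:Qex} as $f_m(t)+g_m(t)Z$, and let $f=2\rho^{-1/2}$. Then $Q_t$ is represented by the vector
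\[
\sqrt3\,\Big[f(t)e_0+\sum_{m\ge1}\{f_m(t)-f(t)\}e_m+\sum_{m\ge1}g_m(t)e_m'\Big].
\]
In stratum $m$ we have $\sigma\mu=c_02^{-m}$. By \eqref{eq:uv}, both $u_0'-1/(4\rho)$ and $v_0$ are $O(2^{-m})$. Since $|v_0'|\le1$, it follows that $f_m-f$ and its derivative are $O(2^{-m})$. Also $g_m=O(2^{-m\alpha})$ and $g_m'=O(2^{m(1-\alpha)})$. For $0<\alpha<1/2$, there is a constant $K_\alpha$ with
\[
\sum_m4^{-m\alpha}\le K_\alpha,\qquad\sum_m4^{-m\alpha}\min(1,4^m|t-s|^2)\le K_\alpha|t-s|^{2\alpha}.
\]
Hence $(Q_t)$ is $(\alpha,M)$-regular for some $M$ depending only on $\alpha$, whichever value of $b$ is used in each stratum. The same argument applies to \eqref{eq:Hex}, uniformly in $\tau$, with $f(t)=\{\rho(\tau)/\rho(t)\}^{1/2}$.
\end{proof}

\subsection{Source Conditions}

\begin{proof}[Proof of Corollary \ref{cor:source}]
The inequalities in Assumption \ref{assump:source} imply $\|B_Q\|\le1$ and $\|B_H\|\le1$. The bridge functions therefore have norm at most $M$. For $s<t$, equation \eqref{eq:Q} gives
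\[
\E[(Q_t-Q_s)\one(A=a,C>t)\mid U,X]=\E[Q_s\one(A=a,s<C\le t)\mid U,X].
\]
Hence $\|B_Q(Q_t-Q_s)\|\le M\kappa(t-s)$. By the spectral theorem and H\"older's inequality,
\[
\|B_Q^pv\|\le\|v\|^{1-\alpha}\|B_Q^{p+1}v\|^{\alpha},\qquad\alpha=p/(1+p).
\]
Apply this to $Q_t-Q_s=B_Q^pv$, where $\|v\|\le2M$, to obtain $\|Q_t-Q_s\|\le2\kappa M(t-s)^\alpha$. For $s<t\le\tau$, equation \eqref{eq:H} gives
\[
\E[(H_t^\tau-H^\tau_s)\one(T(a)>t)\mid U,X]=\E[H^\tau_s\one(s<T(a)\le t)\mid U,X],
\]
and the same argument applies. The upper bounds follow from Theorem \ref{thm:upper}, because $1/(4-4\alpha)=(1+p)/4$.

For the lower bound with $p<1$, we show that $P_1$ and $P_2$ satisfy Assumption \ref{assump:source}. Under these laws, $\P(A=a,C>t\mid U)\ge1/(2e)$. For $q=(f_1+f_2Z)/\sqrt2$, it follows that
\[
\big\|\E[q\,\one(A=a,C>t)\mid U]\big\|_2\ge\tfrac18(f_1^2+\sigma^2f_2^2)^{1/2},
\]
and the same bound holds for functions of $W$ with $\one(T(a)>t)$. We may thus take $B_Q=B_H=\operatorname{diag}(1,\sigma)/8$. By Step 4, the constant coefficients of the bridge functions are bounded, and the coefficients of $Z$ and $W$ are $O(\mu)$. Since $\mu=2^{-m\alpha}=(\sigma/c_0)^p$, the source condition holds with $M$ depending only on $p$.

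For $p>1$, use the two laws with constant $U$ from the end of the proof of Theorem \ref{thm:lower}, with $B_Q=B_H=\operatorname{diag}(1,0)/8$.
\end{proof}

\section{Extension to Time-Varying Proxies}\label{app:tv}

Let $U$, $Z$ and $W$ now denote entire paths on $[0,1]$, with $Z$ and $W$ observed only up to time $Y$. The covariates $X$ are still measured at baseline. We impose Assumptions \ref{assump:ind}--\ref{assump:reg} on the entire paths, which is more restrictive than the sequential independence conditions of \citet{ying2024}.

Let $\cQ_t\subset\cQ$ and $\cH_t\subset\cH$ be the closed subspaces of functions that depend on the path only up to time $t$. In \eqref{eq:program}, add the constraints $q_j\in\cQ_{t_j}$ and $h_j\in\cH_{t_{j-1}}$, where $t_{-1}=0$. Every term of \eqref{eq:psi} and \eqref{eq:est} is then observed.

\begin{thm}\label{thm:tv}
In this setting, suppose that $Q_t\in\cQ_t$ and $H_t^\tau\in\cH_t$ for all $t\le\tau$. There is $K=K(M,\kappa)$ such that, whenever $k=2^L\le2n$,
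\[
\E\sup_{0\le t\le1}|\hat\psi(t)-\psi(t)|\le K\big\{\Gamma_L(\alpha)/\sqrt n+k^{-\alpha}\big\}.
\]
If $\alpha\ge1/2$, taking $k$ of order $n$ gives the rate $r_n(\alpha)$. If $0<\alpha<1/2$, taking $k$ of order $n^{1/(2-2\alpha)}$ gives the rate $n^{-\alpha/(2-2\alpha)}$.
\end{thm}

\begin{proof}
Lemma \ref{lem:noise} and the first inequality of Lemma \ref{lem:bias} still apply, and $Q$ satisfies the new constraints. In the second inequality, replace $H^{(J)}$ by the shifted sequence $h_j=H^{t_J}_{t_{j-1}\wedge t_J}$. This sequence is $(\alpha,M)$-regular and satisfies the new constraints. In the notation of \eqref{eq:split}, for $1\le j\le J$,
\[
\big|\E[f_j\mid U,X]-\P(T(a)>t_J\mid U,X)\big|\le\frac{M\kappa}k,\qquad
\big|\E[g_j-g_{j-1}\mid U,X]\big|\le\frac{2M}{k^\alpha}+\frac{M\kappa}k .
\]
The bound in that inequality therefore increases by at most $M^2\kappa(2k^{-\alpha}+\kappa/k)$. The rest of the proof of the first part of Theorem \ref{thm:upper} is unchanged.
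\end{proof}

Baseline proxies are a special case of this setting, so by Theorem \ref{thm:lower} the threshold $\alpha=1/2$ cannot be lowered in general.

\end{document}
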